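# A logarithmic bound on the approximation space of the projected Newton-Kleinman method for dissipative Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected Newton-Kleinman method solves all the Lyapunov equations of an inexact Newton iteration on one growing Krylov subspace. The available estimate for the size of this space is a sum with one term per Newton step. We replace it by a bound that is logarithmic in the smallest inner tolerance. We assume a negative definite coefficient $A$, a zero initial guess, and a computable safeguard on the tolerances. We treat the extended Krylov subspace and rational Krylov subspaces with suitable real shifts. The bound does not depend on the problem dimension, and its rate does not depend on the input matrix $B$. If the space is enlarged only when needed, the bound is also independent of the number of Newton steps, and a sufficiently accurate first solve makes it logarithmic in $\|B\|$. For symmetric $A$ and the extended Krylov subspace, no better rate independent of $B$ is possible. Under our assumptions all the iterates are stabilizing.

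## 1 Introduction

This paper concerns the algebraic Riccati equation
$$\mathcal R(X):=AX+XA^T-XBB^TX+C^TC=0, \tag{1}$$
where $A\in\mathbb R^{n\times n}$ is large, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{q\times n}$. Every step of the Newton-Kleinman method [10] requires the solution of a Lyapunov equation. Palitta [15] proposed to solve all these equations on a single growing space, either the extended Krylov subspace
$$\mathbf{EK}_m(A,C^T)=\operatorname{Range}([C^T,A^{-1}C^T,\dots,A^{m-1}C^T,A^{-m}C^T]), \tag{2}$$
or the rational Krylov subspace
$$\mathbf K_m(A,C^T,\mathbf s)=\operatorname{Range}\Big(\Big[C^T,(A-s_2I)^{-1}C^T,\dots,\prod_{i=2}^m(A-s_iI)^{-1}C^T\Big]\Big). \tag{3}$$

The main result behind this method is [15, Theorem 2], extended to line searches in [15, Corollary 3]. Let $A$ be negative definite and $X_0=O$, and solve the $j$-th Lyapunov equation by $m_j$ iterations of its own extended Krylov method. Then $\operatorname{Range}(X_{k+1})\subseteq\mathbf{EK}_{\bar m_{k+1}}(A,C^T)$ with
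$$\bar m_{k+1}\le\sum_{j=1}^{k+1}m_j+2. \tag{4}$$
This estimate grows at every Newton step, and the $m_j$ are not known in advance. It is observed in [15] that the common space actually needed to meet the inner tolerances is much smaller.

We bound the size of that space. Our iterates are therefore those of the projected method, with or without an exact line search. We keep the hypotheses on $A$ and $X_0$ and add a safeguard on the inner tolerances $\tau_k$, which (4) does not need. When the space is enlarged only if necessary, Theorem 8 gives
$$\bar m_{k+1}\le\bar m_1+\left\lceil\frac{\log(\mathrm{const}/\min_{j\le k}\tau_j)}{\log(1/\sigma)}\right\rceil .$$
Here $\sigma<1$ is any number larger than a rate $\rho$ determined by $A$ and the shifts, and the constant is independent of $k$ and $n$. If the first Lyapunov equation is solved accurately enough, the constant is polynomial in the data. The variant that enlarges the space at every Newton step is also covered, with an additional term $k$.

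For symmetric $A$ with condition number $\kappa$ and the space (2), we find $\log(1/\rho)\sim2\sqrt2\,\kappa^{-1/4}$ as $\kappa\to\infty$. Theorem 11 shows that this rate is optimal among those independent of $B$.

A priori rates are known for Galerkin methods applied to a single Lyapunov or Sylvester equation [1, 7, 11]. The direct projection of (1) is analyzed in [17, 18], and the low-rank approximability of its solution in [2]. For inexact Newton methods, stability of the closed loop is either derived from semidefinite conditions on the residuals [8, 14] or assumed [4]. One Newton step per adaptive mesh is used in [16]. We are not aware of an estimate of $\bar m_k$ other than (4). The difficulty is that each right-hand side contains the previous iterate, which was truncated to a smaller space. A direct estimate thus loses a constant factor at every step.

The paper is laid out as follows. Section 2 recalls the method. Section 3 proves stability and uniform bounds for the iterates. The main result is in section 4.1, and sections 4.2 and 4.3 specialize it to (2) and (3). Section 5 contains our conclusions, and the Appendix proves the lower bound.

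We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\le$ for the semidefinite order of symmetric matrices. A matrix is stable if its eigenvalues have negative real part. The space (2) or (3) is denoted by $\mathcal K_m$, as is its complex span. The columns of $V_m$ are a real orthonormal basis of $\mathcal K_m$, and
$$P_m=V_mV_m^T,\qquad T_m=V_m^TAV_m,\qquad N_m=(I-P_m)AP_m.$$
The spaces are nested, and $N_m=O$ for large $m$. Arithmetic is exact.

## 2 The projected Newton-Kleinman method

**Assumption 1.** We have $\mu:=-\frac12\lambda_{\max}(A+A^T)>0$, $C\ne O$ and $X_0=O$. The shifts in (3) are real and positive.

Equation (1) then has a unique stabilizing solution $X$ [13]. Set
$$\kappa=\|A\|_2/\mu,\qquad \beta=\max\{1,\|B\|_2\|C\|_F/\mu\}.$$
We exclude the trivial case $\kappa=1$. Replace $A,B,C,X,s_i$ by $A/\mu$, $\|C\|_FB/\mu$, $C/\|C\|_F$, $\mu X/\|C\|_F^2$, $s_i/\mu$. This preserves the spaces and divides all residuals by $\|C\|_F^2$. We may thus suppose
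$$A+A^T\le-2I,\qquad\|A\|_2=\kappa,\qquad\|B\|_2\le\beta,\qquad\|C\|_F=1. \tag{5}$$

Given $X_k$, let $r_k=\|\mathcal R(X_k)\|_F$, $K_k=X_kB$, $A_k=A-K_kB^T$, and
$$\mathcal F_k(S)=A_kS+SA_k^T+K_kK_k^T+C^TC=\mathcal R(S)+(K_k-SB)(K_k-SB)^T$$
for symmetric $S$. The Newton-Kleinman equation is $\mathcal F_k(S)=O$. Its Galerkin solution is the symmetric matrix $W_{k,m}$ with range in $\mathcal K_m$ such that $V_m^T\mathcal F_k(W_{k,m})V_m=O$.

**Algorithm 1.** Fix $d\in\{0,1\}$ and set $\bar m_0=1$. For $k=0,1,\dots$, as long as $r_k>0$:

1. Compute $W_{k,m}$ for $m=\bar m_k+d,\bar m_k+d+1,\dots$ (for $m=1,2,\dots$ if $k=0$) until $\|\mathcal F_k(W_{k,m})\|_F\le\tau_k$. Call the last index $\bar m_{k+1}$.
2. Set $\widetilde X_{k+1}=W_{k,\bar m_{k+1}}$, $L_{k+1}=\mathcal F_k(\widetilde X_{k+1})$, $Z_k=\widetilde X_{k+1}-X_k$ and $\Delta_k=Z_kB$.
3. Set $X_{k+1}=X_k+\lambda_kZ_k$. Either $\lambda_k=1$ for all $k$, or, for all $k$, $\lambda_k$ minimizes $\|\mathcal R(X_k+\lambda Z_k)\|_F$ over $(0,2]$.

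The case $d=0$ is the procedure described at the beginning of [15, section 3.2]. The case $d=1$ corresponds to [15, Algorithms 3 and 4]. In both cases $\operatorname{Range}(X_k)\subseteq\mathcal K_{\bar m_k}$.

**Assumption 2.** The tolerances satisfy $0<\tau_k\le r_k/8$ and $\sum_k\tau_k\le1/(16\beta^4)$.

For example, $\tau_k=\min\{\eta_kr_k,\,1/(32\beta^4(k+1)^2)\}$ is admissible for any forcing terms $0<\eta_k\le1/8$.

We need four identities. For $m\ge\bar m_k$, the columns of $K_k$ and $C^T$ lie in $\mathcal K_m$. Hence $\mathcal F_k(W_{k,m})=N_mW_{k,m}+W_{k,m}N_m^T$ and
$$\|\mathcal F_k(W_{k,m})\|_F=\sqrt2\,\|N_mW_{k,m}\|_F. \tag{6}$$
If $Q_{k,m}:=V_m^TA_kV_m$ is stable, define
$$\mathcal G_{k,m}(M)=V_m\Big(\int_0^\infty e^{tQ_{k,m}}V_m^TMV_me^{tQ_{k,m}^T}\,dt\Big)V_m^T.$$
This map preserves positive semidefiniteness. For every symmetric $S$ with range in $\mathcal K_m$,
$$W_{k,m}=S+\mathcal G_{k,m}(\mathcal F_k(S)). \tag{7}$$
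Expanding the quadratic term gives
$$\mathcal R(X_k+\lambda Z_k)=(1-\lambda)\mathcal R(X_k)+\lambda L_{k+1}-\lambda^2\Delta_k\Delta_k^T. \tag{8}$$
Finally, $K_{k+1}-\widetilde X_{k+1}B=(\lambda_k-1)\Delta_k$, so (8) with $\lambda=1$ yields
$$\mathcal F_{k+1}(\widetilde X_{k+1})=L_{k+1}-\lambda_k(2-\lambda_k)\Delta_k\Delta_k^T. \tag{9}$$
These identities are known; see [3, 4, 15].

## 3 Stability and convergence results

Assumption 1 and the scaling (5) are in force from now on, except in Example 1.

**Proposition 3.** *Let $\widetilde X_{k+1}\ge O$ and $\lambda_k\in(0,2]$. Let $V=I$, or $V=V_m$ with $m\ge\bar m_{k+1}$. Then $Q=V^TA_{k+1}V$ and $H=I+\beta^2V^T\widetilde X_{k+1}V$ satisfy*
$$QH+HQ^T\le-(1-\beta^2\|L_{k+1}\|_2)I.$$
*In particular, $Q$ is stable if $\beta^2\|L_{k+1}\|_2<1$.*

*Proof.* Write $K=K_{k+1}$. Since $-KB^T-BK^T\le\beta^2KK^T+\beta^{-2}BB^T$, we have
$$A_{k+1}+A_{k+1}^T\le-I+\beta^2KK^T.$$
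By (9),
$$A_{k+1}\widetilde X_{k+1}+\widetilde X_{k+1}A_{k+1}^T\le L_{k+1}-KK^T.$$
Adding $\beta^2$ times the second inequality to the first proves the case $V=I$. The case $V=V_m$ follows by projection, because $(I+\beta^2\widetilde X_{k+1})V_m=V_mH$. □

The proof only uses $\beta\ge\|B\|_2$. In the original variables, the test $\|B\|_2^2\|L_{k+1}\|_2<\mu^2$ is therefore sufficient. Two different stability conditions are stated in [15, section 4], but they do not suffice.

**Example 1.** Let
$$A=\begin{bmatrix}-1&2&-2\\-2&-1&2\\2&1&-3\end{bmatrix},\qquad B=C^T=3e_1 .$$
Then $A+A^T$ is negative definite and $A^{-1}e_1=\frac15[-1,2,0]^T$, so $\mathbf{EK}_1=\operatorname{span}\{e_1,e_2\}$. On this space,
$$\widetilde X_1=\frac9{10}\begin{bmatrix}3&-1&0\\-1&2&0\\0&0&0\end{bmatrix},\qquad L_1=\frac92(e_1e_3^T+e_3e_1^T).$$
We have $BB^T=C^TC$, and $\|L_1\|_F=9/\sqrt2$ is smaller than the squared singular value $9$ of $B$ and $C$. Both conditions of [15, section 4] thus hold. Yet $\det(A-\widetilde X_1BB^T)=31/10>0$, so the step $\lambda_0=1$ is not stabilizing.

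The next theorem gives bounds that are uniform in $k$ and $m$. For exact solves, the monotonicity used in its proof goes back to [10]; see [3, 9] for line searches.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 1 is well defined and $X_k\to X$. Moreover, the following hold for all $k$ and all $m\ge\bar m_k$.*

(a) *Both $Q=A_k$ and $Q=Q_{k,m}$ satisfy $\|e^{tQ}\|_2^2\le2\beta^2e^{-t/(4\beta^2)}$ for $t\ge0$. Also $W_{k,m}\ge O$ and $\|W_{k,m}\|_F\le1$.*

(b) $\|W_{k,m}B-K_k\|_F\le8\beta^5\min\{1,r_k\}$ *and* $\|K_k\|_F\le9\beta^5$.

(c) *If $r_k\le2^{-11}\beta^{-10}$, then $\lambda_k\le3/2$, $r_{k+1}\le\tau_k+64\beta^{10}r_k^2\le r_k/2$, and $\|X_k-X\|_F\le24\beta^4r_k$.*

(d) *If $0<\delta\le2^{-11}\beta^{-10}$, the indices with $r_k>\delta$ are $0,\dots,k_0-1$ for some $k_0\le(6\kappa\beta^2/\delta)^2$.*

*Proof.* Put $h=8\beta^4$. The first bound in (a) implies
$$\int_0^\infty\|e^{tQ}\|_2^2\,dt\le h,\qquad\|\mathcal G_{k,m}(M)\|_F\le h\|M\|_F.$$

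(a) We use induction on $k$, with the sharper claim $\|W_{k,m}\|_F\le\frac12+h\sum_{j<k}\tau_j$. For $k=0$ we have $\|e^{tQ}\|_2\le e^{-t}$. Hence $W_{0,m}\ge O$ and $\operatorname{trace}W_{0,m}\le1/2$.

Suppose the claim holds for $k-1$. The inner loop of that step ends, since $N_m=O$ for large $m$. By (8), small positive steps reduce the residual. So the line search has a minimizer in $(0,2]$, and it does not increase the residual.

In Proposition 3, applied to $\widetilde X_k$, we have $I\le H\le2\beta^2I$ and
$$QH+HQ^T\le-\tfrac12I\le-H/(4\beta^2).$$
Differentiating $x^THx$ along $\dot x=Q^Tx$ gives the bound on $e^{tQ}$. Equation (7) with $S=O$ gives $W_{k,m}\ge O$. With $S=\widetilde X_k$ and (9), it gives
$$W_{k,m}+G_{k,m}=\widetilde X_k+\mathcal G_{k,m}(L_k),\qquad G_{k,m}:=\lambda_{k-1}(2-\lambda_{k-1})\,\mathcal G_{k,m}(\Delta_{k-1}\Delta_{k-1}^T)\ge O. \tag{10}$$
Two positive semidefinite matrices have a nonnegative Frobenius inner product. Therefore
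$$\|W_{k,m}\|_F^2+\|G_{k,m}\|_F^2\le(\|\widetilde X_k\|_F+h\tau_{k-1})^2, \tag{11}$$
which completes the induction.

(b) Since $\mathcal F_k(X_k)=\mathcal R(X_k)$, (7) gives $\|W_{k,m}-X_k\|_F\le hr_k$. With the line search, $r_k\le r_0\le1$. With unit steps, $\|W_{k,m}-X_k\|_F\le2$ by (a). This proves the first bound. The second follows from $\|W_{k,m}B\|_F\le\beta$.

(c) By (b), $\|\Delta_k\Delta_k^T\|_F\le64\beta^{10}r_k^2\le r_k/32$. By (8), the step $\lambda=1$ gives a residual norm of at most $\tau_k+64\beta^{10}r_k^2\le5r_k/32$. For $\lambda\in[3/2,2]$ the residual norm is at least
$$(\lambda-1-\lambda/8-4/32)\,r_k\ge6r_k/32.$$
This proves the first two claims.

It follows that $\sum_{j\ge k}\|X_{j+1}-X_j\|_F\le3hr_k$, so the iterates converge to a solution of (1). The bound in (a) passes to the limit, and this solution is therefore $X$.

(d) By (c), the indices in question form an initial segment. For the line search, take $\lambda=\delta/r_k$ in (8). When $r_k>\delta$, this gives
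$$r_{k+1}\le r_k-\tfrac78\delta+64\beta^{10}\delta^2\le r_k-\delta/2,$$
so $k_0\le2/\delta$.

For unit steps, set $g_k=\|G_{k,\bar m_{k+1}}\|_F$. Induction on (11) gives
$$\|\widetilde X_{k+1}\|_F^2+\sum_{j=1}^kg_j^2\le\Big(\frac12+h\sum_{j<k}\tau_j\Big)^2\le1.$$
We have $\|A_k\|_2\le\kappa+\beta^2$, so the Lyapunov equation defining $G_{k,\bar m_{k+1}}$ shows that $\|\Delta_{k-1}\Delta_{k-1}^T\|_F\le4\kappa\beta^2g_k$. By (8), $r_k\le\tau_{k-1}+4\kappa\beta^2g_k$ for $k\ge1$. Hence $\sum_{k\ge0}r_k^2\le1+(5\kappa\beta^2)^2$, which proves (d).

Convergence follows from (c) and (d). □

As long as the space is not enlarged, the first Lyapunov equation controls all the later ones.

**Proposition 5.** *Under Assumptions 1 and 2, if $k\ge1$ and $\bar m_k=\bar m_1=m$, then $\|\mathcal F_k(W_{k,m})\|_F^2\le\kappa\tau_0$.*

*Proof.* For $1\le j\le k$ we have $V_m^TL_jV_m=O$, so $\mathcal G_{j,m}(L_j)=O$. By (10), $W:=W_{k,m}$ satisfies $O\le W\le\widetilde X_1$. Using (6) and $\operatorname{trace}\widetilde X_1\le1/2$,
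$$2\|N_mW\|_F^2\le2\|N_mWN_m^T\|_2\operatorname{trace}W\le\|N_m\widetilde X_1N_m^T\|_2\le\kappa\|L_1\|_F\le\kappa\tau_0.\qquad\square$$

## 4 A new bound on the approximation space

### 4.1 The main result

The spaces enter only through the following property, which does not involve $B$. It is verified in sections 4.2 and 4.3.

**Assumption 6.** There are $\gamma\ge1$ and $\rho\in(0,1)$ with the following property. For all $j\ge1$, $\ell\ge0$, $\omega\in\mathbb R$ and $x\in\mathcal K_j$, some $y$ satisfies
$$y,\,Ay\in\mathcal K_{j+\ell},\qquad\|x-(\mathrm i\omega I-A)y\|_2\le\gamma\rho^\ell\|x\|_2.$$

Fix $\sigma\in(\rho,1)$ and define
$$\Lambda=\frac1{1-\sigma}+\frac\gamma{\sigma-\rho},\qquad\Gamma=51\beta^8\Lambda\sqrt\kappa,\qquad\delta=\frac1{2^{11}\beta^{10}\Lambda\sqrt\kappa},\qquad k_*=\Big(\frac{6\kappa\beta^2}\delta\Big)^2.$$
For an index $b\ge1$, let $D_0=P_b$ and $D_j=P_{b+j}-P_{b+j-1}$ for $j\ge1$. We measure decay along the spaces by
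$$|M|_b=\sum_{j\ge0}\sigma^{-j}\|D_jM\|_F.$$
This seminorm satisfies $|MG|_b\le|M|_b\|G\|_2$ and $|C^T|_b=1$.

The weights are modelled on decay estimates for banded matrices [5] and for projected Lyapunov solutions [12]. We also keep the open-loop matrix on one side of the projected equation, as is done in [17] for the projected Riccati equation.

**Lemma 7.** *Let Assumptions 1, 2 and 6 hold, and let $m\ge\max\{b,\bar m_k\}$. Put $W=W_{k,m}$, $\Delta=WB-K_k$ and $\xi=1+|K_k|_b\|\Delta\|_F$. Then*
$$|W|_b\le\sqrt{8\kappa}\,\beta^2\Lambda\,\xi,\qquad\|\mathcal F_k(W)\|_F\le4\gamma\beta^2\kappa^{3/2}\sigma^{m-b}\,\xi.$$

*Proof.* Let $\Phi(\omega)=V_m(\mathrm i\omega I-T_m)^{-1}V_m^T$. By (5),
$$\|\Phi(\omega)\|_2\le\varphi(\omega):=\frac1{\max\{1,|\omega|-\kappa\}},\qquad\frac1{2\pi}\int_{\mathbb R}\varphi^2=\frac{\kappa+2}\pi\le\kappa.$$
We first show that every $M$ with columns in $\mathcal K_m$ satisfies
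$$|\Phi M|_b\le\Lambda\varphi|M|_b,\qquad\|N_m\Phi M\|_F\le\gamma\kappa\varphi\,\sigma^{m-b}|M|_b. \tag{12}$$

By the triangle inequality we may suppose $M=D_jM$ with $j\le m-b$. For $0\le\ell\le m-b-j$, apply Assumption 6 to each column of $M$. This gives $M=(\mathrm i\omega I-A)Y+E$, where $Y$ and $AY$ have columns in $\mathcal K_{b+j+\ell}$ and $\|E\|_F\le\gamma\rho^\ell\|M\|_F$. Then $\Phi M=Y+\Phi E$, so
$$\|D_{j+\ell+1}\Phi M\|_F\le\varphi\gamma\rho^\ell\|M\|_F.$$
For $i\le j$ we use $\|D_i\Phi M\|_F\le\varphi\|M\|_F$, and for $i>m-b$ we have $D_i\Phi M=O$. Summing with the weights $\sigma^{-i}$ gives the first bound in (12). For the second, take $\ell=m-b-j$ and use $N_mY=O$, $\|N_m\|_2\le\kappa$ and $\rho<\sigma$.

Now write the projected equation for $\widehat W=V_m^TWV_m$ as
$$T_m\widehat W+\widehat WQ_{k,m}^T+V_m^T(C^TC-K_k\Delta^T)V_m=O.$$
Both coefficient matrices are stable. With $\Psi(\omega)=V_m(\mathrm i\omega I-Q_{k,m})^{-1}V_m^T$, Parseval's identity gives
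$$W=\frac1{2\pi}\int_{\mathbb R}\Big(\Phi C^T(\Psi C^T)^*-\Phi K_k(\Psi\Delta)^*\Big)\,d\omega.$$
By Theorem 4(a) and Parseval's identity again, $\frac1{2\pi}\int\|\Psi M\|_F^2\,d\omega\le8\beta^4\|M\|_F^2$ for every $M$. Apply (12) to $C^T$ and $K_k$, and then use the Cauchy-Schwarz inequality and (6). □

The feedback $K_k$ enters Lemma 7 multiplied by the Newton correction $\Delta$. Once the Riccati residual is small, the truncation errors of earlier steps are therefore damped. This gives the main result.

**Theorem 8.** *Let Assumptions 1, 2 and 6 hold. Let $\nu$ be the number of indices $k$ with $r_k>\delta$ and $\bar m_{k+1}>\bar m_1$. Then $\bar m_1\le1+\lceil\log_{1/\sigma}(\kappa\Gamma/\tau_0)\rceil$. For every $k\ge1$, we have $\operatorname{Range}(X_{k+1})\subseteq\mathcal K_{\bar m_{k+1}}$ with*
$$\bar m_{k+1}\le\bar m_1+kd+\left\lceil\log_{1/\sigma}\frac{\kappa\,\Gamma^{\nu+2}}{\min_{1\le j\le k}\tau_j}\right\rceil. \tag{13}$$
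*In all cases $\nu\le k_*$. Moreover, $\nu=0$ if $d=0$ and $\kappa\tau_0\le\tau_k^2$ for all $k\ge1$ with $r_k>\delta$.*

*Proof.* Lemma 7 with $b=1$ and $K_0=O$ gives $\|\mathcal F_0(W_{0,m})\|_F\le\kappa\Gamma\sigma^{m-1}$. This proves the bound on $\bar m_1$.

From now on take $b=\bar m_1$. Set $w_k=|K_k|_b$ and $\Theta=\sqrt{8\kappa}\,\beta^3\Lambda$. Then
$$\Theta\ge1,\qquad18\beta^5\Theta\le\Gamma,\qquad8\beta^5\Theta\delta\le1/6.$$
Since $K_{k+1}=(1-\lambda_k)K_k+\lambda_k\widetilde X_{k+1}B$, Lemma 7 yields
$$w_{k+1}\le|1-\lambda_k|\,w_k+\lambda_k\Theta\,(1+w_k\|\Delta_k\|_F). \tag{14}$$
Each step falls under at least one of three cases.

* If $\bar m_{k+1}=\bar m_1$, then $w_{k+1}=\|K_{k+1}\|_F\le9\beta^5\le\Gamma$ by Theorem 4(b).

* If $r_k\le\delta$, Theorem 4(b)-(c) gives $\Theta\|\Delta_k\|_F\le1/6$ and $\lambda_k\le3/2$. Then $|1-\lambda_k|\le1-\lambda_k/3$, and (14) gives
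$$w_{k+1}\le(1-\lambda_k/6)\,w_k+(\lambda_k/6)\,6\Theta\le\max\{w_k,\Gamma\}.$$

* In the remaining $\nu$ steps we use $\lambda_k\le2$ and $\|\Delta_k\|_F\le8\beta^5$. These give
$$w_{k+1}\le(1+16\beta^5\Theta)\,w_k+2\Theta\le\Gamma\max\{w_k,\Gamma\}.$$

As $w_0=0$, we conclude that $w_k\le\Gamma^{\nu+1}$ for all $k$. By Lemma 7, Theorem 4(b) and $\gamma\le\Lambda$, all $k\ge1$ and $m\ge\bar m_k$ satisfy
$$\|\mathcal F_k(W_{k,m})\|_F\le36\gamma\beta^7\kappa^{3/2}\Gamma^{\nu+1}\sigma^{m-\bar m_1}\le\kappa\Gamma^{\nu+2}\sigma^{m-\bar m_1}.$$
The stopping test then implies
$$\bar m_{k+1}\le\max\big\{\bar m_k+d,\ \bar m_1+\lceil\log_{1/\sigma}(\kappa\Gamma^{\nu+2}/\tau_k)\rceil\big\},$$
and (13) follows by induction.

Theorem 4(d) gives $\nu\le k_*$. Finally, suppose the last condition of the theorem holds. Let $k\ge1$ satisfy $r_k>\delta$ and $\bar m_k=\bar m_1$. By Proposition 5 the test succeeds on $\mathcal K_{\bar m_1}$, so $\bar m_{k+1}=\bar m_1$. The indices with $r_k>\delta$ form an initial segment, so induction gives $\nu=0$. □

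The condition for $\nu=0$ can be met in advance, while keeping forcing terms of order $k^{-3}$ as in [4, 15].

**Corollary 9.** *Let Assumptions 1 and 6 hold, and choose*
$$\tau_0=\frac{r_0}\kappa\Big(\frac\delta{32k_*^3}\Big)^2,\qquad\tau_k=\frac{\min\{r_k,\beta^{-4}\}}{32(k+1)^3}\quad(k\ge1).$$
*For $\epsilon\in(0,1)$, let $k_\epsilon$ be the first index with $r_k\le\epsilon$. If $d=0$, then*
$$\bar m_{k_\epsilon}\le3+\frac{\log(1/\epsilon)+3\log(1+\log(1/\epsilon))+c\log(q\kappa\beta\Lambda)}{\log(1/\sigma)}, \tag{15}$$
*where $c$ is an absolute constant. If $d=1$, then $\bar m_{k_\epsilon}\le(1+o(1))\log(1/\epsilon)/\log(1/\sigma)$ as $\epsilon\to0$. The $o(1)$ term depends only on $q,\kappa,\beta,\gamma,\rho,\sigma$.*

*Proof.* These tolerances satisfy Assumption 2. If $k\ge1$ and $r_k>\delta$, then $k+1\le k_*$. Hence $\tau_k\ge\delta/(32k_*^3)$ and $\kappa\tau_0\le\tau_k^2$. Thus $\nu=0$ when $d=0$.

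By Theorem 4(c)-(d), $k_\epsilon\le k_*+1+\log_2(1/\epsilon)$. For $1\le k<k_\epsilon$ we have $\tau_k\ge\epsilon/(32\beta^4k_\epsilon^3)$. Since $r_0\ge q^{-1/2}$ and $\Lambda\ge2$, each of $\Gamma$, $k_*$ and $1/\tau_0$ is bounded by a fixed power of $q\kappa\beta\Lambda$. Substitution in Theorem 8 gives (15).

For $d=1$, use $\nu\le k_*$ in (13). For $k\ge k_*$, Theorem 4(c) gives
$$r_{k+1}/r_k\le\frac1{32(k+1)^3}+64\beta^{10}r_k,\qquad r_k\le2^{k_*-k}.$$
Hence $k_\epsilon=o(\log(1/\epsilon))$, with the stated uniformity. □

### 4.2 The extended Krylov subspace

To verify Assumption 6 we use a standard device from the analysis of rational Krylov methods; cf. [1, 6, 7, 11]. For a rational function $\psi$, set
$$f(z)=\frac{1-\psi(z)/\psi(\mathrm i\omega)}{\mathrm i\omega-z},\qquad y=f(A)x.\quad\text{Then}\quad x-(\mathrm i\omega I-A)y=\frac{\psi(A)x}{\psi(\mathrm i\omega)}. \tag{16}$$

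**Proposition 10.** *The spaces (2) satisfy Assumption 6 with $\gamma=1$ and $\rho=\sqrt{1-\kappa^{-2}}$. If $A$ is symmetric, they satisfy it with $\gamma=2$ and*
$$\rho=\rho_{\mathrm{EK}}:=\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1},\qquad\hat\kappa=\frac{1+\kappa}{2\sqrt\kappa}.$$

*Proof.* For $\ell=0$ take $y=0$. For $\ell\ge1$ and $\omega=0$ take $y=-A^{-1}x$. Otherwise, let $\psi$ be a Laurent polynomial with exponents between $-\ell$ and $\ell$. Then $f$ in (16) has exponents between $-\ell$ and $\ell-1$, so $y,Ay\in\mathbf{EK}_{j+\ell}$.

For general $A$, choose $\psi(z)=(1+z/\kappa^2)^\ell$. We have $|\psi(\mathrm i\omega)|\ge1$, and (5) gives $\|I+A/\kappa^2\|_2^2\le1-\kappa^{-2}$.

For symmetric $A$, let $\mathcal T_\ell$ be the Chebyshev polynomial of degree $\ell$ and choose
$$\psi_\ell(z)=\mathcal T_\ell(t(z)),\qquad t(z)=\frac{2(z+\kappa/z)+(\sqrt\kappa+1)^2}{(\sqrt\kappa-1)^2}. \tag{17}$$
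The function $t$ maps $[-\kappa,-1]$ onto $[-1,1]$, so $\|\psi_\ell(A)\|_2\le1$. The real part of $t(\mathrm i\omega)$ equals $t_0=(\hat\kappa+1)/(\hat\kappa-1)$. Since $\mathcal T_\ell$ has only real zeros,
$$|\psi_\ell(\mathrm i\omega)|\ge\mathcal T_\ell(t_0)\ge\tfrac12\big(t_0+\sqrt{t_0^2-1}\big)^\ell=\tfrac12\rho_{\mathrm{EK}}^{-\ell}.\qquad\square$$

Take $A$ symmetric, $d=0$ and $\sigma=(1+\rho_{\mathrm{EK}})/2$. Then (15) shows that $O(q\kappa^{1/4}\log(2q\kappa\beta/\epsilon))$ basis vectors suffice for the whole Newton iteration. The next theorem shows that no choice of iterates in these spaces achieves a better rate for all $B$.

**Theorem 11.** *Let $\kappa>1$ and $0<\theta<\rho_{\mathrm{EK}}$. There are $\beta_0,c_0>0$, depending only on $\kappa$ and $\theta$, with the following property. For every $m\ge1$ there is an equation (1) with $p=q=1$, $\|C\|_F=1$, $\|B\|_2=\beta_0$, and $A$ symmetric with extreme eigenvalues $-\kappa$ and $-1$, such that*
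$$\|X-S\|_2\ge c_0\theta^m\quad\text{whenever }\operatorname{Range}(S)\subseteq\mathbf{EK}_m(A,C^T).$$

The proof is in the Appendix.

Combine Theorem 11 with the error bound in Theorem 4(c). For every small $\epsilon$, one of these equations requires
$$\bar m_{k_\epsilon}\ge\frac{\log(1/\epsilon)-O(1)}{\log(1/\theta)}.$$
Corollary 9 holds for every $\sigma>\rho_{\mathrm{EK}}$. Its leading term cannot hold for any $\sigma<\rho_{\mathrm{EK}}$, however the lower-order terms depend on $\kappa$ and $\beta$.

For the Lyapunov equation, the convergence factor is $\big((\kappa^{1/4}-1)/(\kappa^{1/4}+1)\big)^2$ [11]. Its logarithm behaves like $-4\kappa^{-1/4}$, whereas $\log\rho_{\mathrm{EK}}\sim-2\sqrt2\,\kappa^{-1/4}$. For large $\kappa$, the quadratic term thus slows the asymptotic convergence by a factor close to $\sqrt2$ in the worst case over $B$.

### 4.3 The rational Krylov subspace

**Proposition 12.** *The spaces (3) satisfy Assumption 6 in each of the following cases.*

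(i) *All shifts lie in $[1,\kappa]$. Then $\gamma=1$ and $\rho=\sqrt{1-4/(\kappa+1)^2}$.*

(ii) *$A$ is symmetric, and the shifts cycle through $1,2,4,\dots,2^{J-1}$ with $J=1+\lceil\log_2\kappa\rceil$. Then $\gamma=5$ and $\rho=5^{-1/J}$.*

*Proof.* In (16) take $\psi(z)=\prod_{i=j+1}^{j+\ell}(z+s_i)/(z-s_i)$. Then $|\psi(\mathrm i\omega)|=1$. The function $f$ has the same denominator as $\psi$ and a numerator of degree less than $\ell$. Hence $y,Ay\in\mathcal K_{j+\ell}$, and it remains to bound $\|\psi(A)\|_2$.

By (5), $\|(A+sI)v\|_2^2\le\|(A-sI)v\|_2^2-4s\|v\|_2^2$ for $s>0$. Therefore
$$\|(A+sI)(A-sI)^{-1}\|_2^2\le1-\frac{4s}{(\kappa+s)^2},$$
which proves (i).

In case (ii), every point of $[1,\kappa]$ is within a factor $\sqrt2$ of some shift. On the spectrum of $A$, any $J$ consecutive factors of $\psi$ thus have a product of modulus at most $(\sqrt2-1)/(\sqrt2+1)<1/5$. The remaining factors have modulus at most one. □

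Case (i) allows the shifts to be chosen adaptively. In case (ii), with $d=0$ and $\sigma=(1+\rho)/2$, (15) shows that $O(q\log(2\kappa)\log(2q\kappa\beta/\epsilon))$ basis vectors suffice.

## 5 Conclusions

For negative definite $A$, a zero initial guess and safeguarded tolerances, the size of the common space is bounded in terms of the smallest tolerance instead of the sum (4). The rate does not depend on $B$, and it is optimal for extended Krylov subspaces of symmetric matrices. The safeguard also makes every iterate stabilizing.

The constants have not been optimized. We obtain an additive term that is logarithmic in the data only for $d=0$ and a small first tolerance. Otherwise it contains the factor $\nu$, for which we have only the large polynomial bound $k_*$. We do not know whether this factor can be removed. Complex shifts and matrices $A$ that are stable but not negative definite are not covered.

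## Appendix

*Proof of Theorem 11.* The idea is to place a closed-loop eigenvalue near $-\mathrm i\sqrt\kappa$.

Let $\zeta=\sqrt\kappa\,e^{\mathrm i\phi}$ with $0<\phi<\pi/2$. In (17), $t(\zeta)$ is real, exceeds $t_0$, and tends to $t_0$ as $\phi\to\pi/2$. Fix $\phi$ so that $t(\zeta)+\sqrt{t(\zeta)^2-1}\le1/\theta$. Then
$$0<\psi_m(\zeta)\le\theta^{-m}\quad\text{for all }m.$$

*A vector orthogonal to the Krylov subspace.* As $z$ runs through $[-\kappa,-1]$, $t(z)$ increases from $-1$ to $1$ and then decreases to $-1$. Hence $\psi_m$ takes the values $\pm1$ alternately at points $-\kappa=z_0<\dots<z_{2m}=-1$.

The numbers $z_i^m/\prod_{j\ne i}(z_i-z_j)$ also alternate in sign. Scale them by a common factor to obtain $\alpha_i$ with
$$\alpha_i\psi_m(z_i)=|\alpha_i|,\qquad\sum_i|\alpha_i|=1.$$
A divided difference of order $2m$ annihilates polynomials of lower degree. Thus $\sum_i\alpha_if(z_i)=0$ for every Laurent polynomial $f$ with exponents between $-m$ and $m-1$. Applying this to $f(z)=(1-\psi_m(z)/\psi_m(\zeta))/(\zeta-z)$ gives
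$$\Big|\sum_i\frac{\alpha_i}{\zeta-z_i}\Big|=\frac1{\psi_m(\zeta)}\Big|\sum_i\frac{|\alpha_i|}{\zeta-z_i}\Big|\ge\frac{\theta^m}{4\kappa^2}. \tag{18}$$
The inequality uses $\operatorname{Re}(\zeta-z_i)\ge1$ and $|\zeta-z_i|\le2\kappa$.

Fix four distinct numbers $a_1,\dots,a_4\in[-\kappa,-1]$, and define
$$A=\operatorname{diag}(a_1,\dots,a_4,z_0,\dots,z_{2m}),\qquad C=\tfrac1{\sqrt2}\big[\tfrac12,\tfrac12,\tfrac12,\tfrac12,|\alpha_0|^{1/2},\dots,|\alpha_{2m}|^{1/2}\big].$$
Let $v$ have four zero entries followed by the entries $\operatorname{sign}(\alpha_i)|\alpha_i|^{1/2}$. Then $\|v\|_2=1$ and
$$v^Tf(A)C^T=2^{-1/2}\sum_i\alpha_if(z_i)$$
for every function $f$ defined on the spectrum of $A$. In particular, $v$ is orthogonal to $\mathbf{EK}_m(A,C^T)$.

*The input matrix.* Let $B$ vanish outside its first four entries, and put $g(s)=B^T(sI-A)^{-1}C^T$. We require
$$g(\zeta)=g(\bar\zeta)=1,\qquad g(-\zeta)=g(-\bar\zeta)=-1.$$
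This linear system has a nonsingular Cauchy matrix. It is invariant under conjugation, so its solution is real. The solution does not depend on $m$, and we set $\beta_0=\|B\|_2$.

*The solution.* Put $u=(\zeta I+A)^{-1}B$ and $x=(\zeta I-A)^{-1}C^T$. The norm of $u$ does not depend on $m$, and
$$Cu=-g(-\zeta)=1,\qquad B^Tx=g(\zeta)=1,\qquad Au=B-\zeta u.$$
Multiplying (1) by $u$ gives
$$0=(A-\zeta I)Xu+XB(1-B^TXu)+C^T=(A-XBB^T-\zeta I)(Xu-x).$$
Since $A-XBB^T$ is stable and $\operatorname{Re}\zeta>0$, we obtain $Xu=x$.

If $\operatorname{Range}(S)\subseteq\mathbf{EK}_m(A,C^T)$, then $v^TS=0$. By (18),
$$\|X-S\|_2\ge\frac{|v^Tx|}{\|u\|_2}\ge\frac{\theta^m}{4\sqrt2\,\kappa^2\|u\|_2}.\qquad\square$$
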